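# The resolution limit of causal localization in parent-child trios with uncertain phase

Claude

*Autonomous unpublished manuscript*

**Abstract:** The transmission mean test uses unphased trios to show that a marker is in causal linkage with a trait. We ask how precisely the same data can locate the causal variant, if the conclusion must hold under arbitrary confounding and linkage disequilibrium. Suppose that meiosis follows Haldane's model, one SNP is causal, and parental genotypes determine phase up to Poisson switch errors at rate $s>0$ per Morgan. We prove that $J$ trios cannot resolve the location below order $J^{-1/k}$. Here $k$ is the least positive integer with $(1+2/s)^k>(\mathrm{RR}+1)/(\mathrm{RR}-1)$, and RR is the largest per-allele likelihood ratio of the trait. Given a candidate SNP and suitably spaced informative markers, this rate is attained by a test that is valid under arbitrary phasing errors. For a Normal trait with effect $\beta\to0$, excluding a position at a fixed distance takes $\beta^{-(1+o(1))\log\log(1/\beta)/\log(1+2/s)}$ trios, whereas order $\beta^{-2}$ suffice with known phase. We also give two settings, one allowing crossover interference, in which weak effects cannot be located at any sample size.

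**Keywords:** causal linkage, haplotype phase, minimax lower bound, parent-child trios, switch errors, transmission mean test

## 1 Introduction

Meiosis randomizes the alleles that a child receives, but it does so in long blocks. Tang, Cabreros and Storey [1] use this randomization to give a potential outcomes justification for their transmission mean test (TMT) and for the transmission disequilibrium test (TDT) [2]. Their framework, since extended to nuclear families [3], allows arbitrary population structure and needs no phased genomes. When loci are linked, its conclusion is *causal linkage*: the tested marker is causal, or is linked to and associated with a causal variant. In their simulations this is little obstacle to finding the causal locus. We determine how far that observation can be turned into a guarantee.

With known phase, much more than causal linkage can be established. Bates et al. [4] point out that the TDT tests a chromosome-wide hypothesis, and their local digital twin test certifies that a given region contains a causal variant. Related tests have been developed for Mendelian randomization [5]. In linkage analysis with perfect marker information, a locus is estimated from $J$ families at rate $1/J$ [6, 7].

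In practice, parental phase is usually inferred and contains *switch errors* [8]. A single child cannot correct them, because a switch error and a crossover leave the same trace on the transmitted haplotype. Bates et al. saw no loss from computational phasing in a simulation, and left robustness to phasing errors as a question. We know of no earlier minimax bound for this problem.

Our main contribution is a lower bound with a matching test, under Haldane's model and Poisson switch errors. We construct a second population that has the same marker haplotypes and a different causal locus, yet produces nearly the same trio data (Theorem 1). We then construct tests of location whose level holds under any phasing errors (Theorem 2). With a candidate SNP and informative markers, these results give the optimal resolution $J^{-1/k}$ for a single causal locus (Theorem 3) and a superpolynomial sample size for weak Normal effects (Theorem 4). For example, a relative risk of 1.2 and four switch errors per Morgan give $k=6$. If phasing accuracy varies among parents, or the marker set is fixed, the location can be unidentified altogether (Theorem 5).

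Several ingredients have precedents. For one marker, it is classical that the transmission signal confounds linkage with linkage disequilibrium [1, 2]. Our construction must match all markers jointly, including every apparent crossover, and one version of it is a synthetic association in the sense of Dickson et al. [9]. Inverting a bit-flip channel to obtain both a procedure and a two-point lower bound is familiar from population recovery [10]. Testing a latent variable model through an inequality follows Pearl [11].

## 2 Theory and Methods

### 2.1 Data structure and overview

**Trio data.** Identify a chromosome with $[0,L]$, measured in Morgans. A finite set of SNPs is typed. At position $t$, parent $w\in\{m,p\}$ has genotype $Z^w_t\in\{0,1,2\}$ and transmits allele $A^w_t\in\{0,1\}$. Put $S^w_t=2A^w_t-1$ and $G_t=A^m_t+A^p_t$. We observe $J$ independent copies of $(Z,G,Y)$, where $Z=(Z^m,Z^p)$ and $G$ are the typed genotypes and $Y$ is the child's real-valued trait.

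Label each parent's two haplotypes by $\pm1$. Let $R^w(t)$ be the label of the haplotype copied at $t$. At a heterozygous SNP, the *phase* $H^w_t$ is the label of the haplotype carrying allele 1, so that
$$S^w_t=H^w_tR^w(t).$$

**Overview of the argument.** Moving a causal variant from $d$ to $c$ weakens its signal at $d$, because of crossovers between the two positions. The loss can be repaired by giving the variant more weight in parents with more switch errors. The repair is exact if each error multiplies the weight by $1+2/s$. It fails only when the weight becomes large enough to make a probability negative, and this takes at least $k$ errors between $c$ and $d$. The rarity of such families sets the resolution.

### 2.2 Model assumptions and hypotheses

A *sign process of rate $r$* starts at a uniform sign and changes sign at the points of an independent Poisson process of rate $r$.

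**Assumption 1** (Meiosis). *The processes $R^m$ and $R^p$ are independent sign processes of rate 1, on a known genetic map. They are independent of a variable $U$ that contains the parental haplotypes and all other influences on the trait. The trait $Y$ is a function of $(U,R^m,R^p)$.*

This is Haldane's model with unrestricted confounding. A *population* is a law for $U$ together with such a function.

**Definition 1** (Hypotheses of location). *For $B\subset[0,L]$, let $\mathcal H(B)$ be the set of populations in which $Y$ is a function of $U$ and $(R^m(t),R^p(t))_{t\notin B}$. A population is driven by $c$ if $Y$ is a function of $(U,R^m(c),R^p(c))$. A confidence set is valid at level $\alpha$ if, for every $c$ and every population driven by $c$, it contains $c$ with probability at least $1-\alpha$.*

Thus $\mathcal H(B)$ says that $B$ contains no causal variant. The trait model of [1] has the form $Y=a_{G_c}+\gamma$, with fixed effects $a_0,a_1,a_2$. It is driven by $c$ when $\gamma$ is a function of $U$.

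Procedures must be valid in all populations of the null hypothesis. Their power is measured in a *benchmark* population $P$, which has one causal SNP and no confounding.

**Assumption 2** (Benchmark trait). *There is a typed SNP $d\in(0,L)$ such that, given the parental haplotypes, any switch errors and both meioses, $Y$ has density $f_{G_d}$. The densities $f_0,f_1,f_2$ are taken with respect to a common measure and are not all equal.*

**Assumption 3** (Benchmark phase). *At typed heterozygous SNPs, $H^w_t=\hat H^w_tE^w(t)$. Here $\hat H$ is a known function of $Z$, and $E^m,E^p$ are sign processes of rate $s>0$, independent of each other and of $Z$.*

The law of $Z$ is arbitrary. One may think of $\hat H$ as the output of the best phasing algorithm, and of $E^w$ as its remaining errors. Phasing that also uses the child is a function of the data, so our lower bounds cover it.

**Definition 2** (Critical number of switch errors). *Put*
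$$\Delta=\max_{g\in\{0,1\}}\operatorname*{ess\,sup}\frac{|f_{g+1}-f_g|}{f_{g+1}+f_g},\qquad \lambda=1+\frac2s,\qquad k=\min\{n\ge1:\Delta\lambda^n>1\},$$
*with $0/0=0$.*

Equivalently, $\Delta=(\mathrm{RR}-1)/(\mathrm{RR}+1)$, where RR is the largest likelihood ratio between adjacent genotypes. For a disease with all risks at most $1/2$, RR is the largest per-allele relative risk.

### 2.3 Moving a causal effect along the chromosome

Fix a position $c$ and put $x=|c-d|$. Let $N^w$ count the sign changes of $E^w$ between $c$ and $d$. The *apparent inheritance process* is $X^w=E^wR^w$. At heterozygous SNPs $S^w_t=\hat H^w_tX^w(t)$, so all observed genotypes are functions of $(Z,X^m,X^p)$.

**Lemma 1.** *Under Assumptions 1 and 3,*
$$\mathbb E\big[\lambda^{N^w}R^w(c)R^w(d)\,\big|\,X^w\big]=1.$$

We prove Lemma 1 in Section A.1. Next, extend the trait density to real arguments $u,v$ by
$$f(y;u,v)=\frac{(1-u)(1-v)}4f_0(y)+\frac{1-uv}2f_1(y)+\frac{(1+u)(1+v)}4f_2(y).$$
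This function is affine in each of $u$ and $v$, integrates to one, and satisfies $f(\cdot\,;S^m_d,S^p_d)=f_{G_d}$. It can be negative. To bound its negative part, define the nondecreasing function
$$\Psi(t)=\max_{g\in\{0,1\}}\frac12\int\big(t|f_{g+1}-f_g|-f_{g+1}-f_g\big)_+ ,$$
and note that $\Psi(t)\le(\Delta t-1)_+$.

**Lemma 2.** *If $|u|,|v|\ge1$, then $\int f(\cdot\,;u,v)_-\le\Psi(|uv|)$.*

We prove Lemma 2 in Section A.2. Below, TV denotes the total variation distance between the laws of one observed trio.

**Theorem 1.** *Under Assumptions 1–3, for every set of typed SNPs and every $c$, there is a population $Q$ driven by $c$, with the same law of typed parental haplotypes as $P$, such that*
$$\mathrm{TV}(P,Q)\le\mathbb E\,\Psi(\lambda^N)\le\varepsilon(x):=\lambda e^{4x}\frac{(2sx)^k}{k!},\qquad N\sim\mathrm{Poisson}(2sx).\tag{1}$$
*Hence every level $\alpha$ test of "driven by $c$", or of $\mathcal H(B)$ with $c\notin B$, has power at most $\alpha+J\varepsilon(x)$ under $P$.*

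*Proof.* Keep the law of $(Z,E^m,E^p)$ and include these variables in $U$. Define
$$V^w=\begin{cases}\lambda^{N^w}H^w_dR^w(c),&Z^w_d=1,\\ Z^w_d-1,&Z^w_d\ne1.\end{cases}$$
In the first case $V^w=S^w_d\lambda^{N^w}R^w(c)R^w(d)$, and in the second $V^w=S^w_d$. Given $(Z,X^m,X^p)$, the variables $V^m$ and $V^p$ are independent. By Lemma 1 their conditional means are $S^m_d$ and $S^p_d$. Writing $\tilde f=f(\cdot\,;V^m,V^p)$, we obtain
$$\mathbb E[\tilde f\mid Z,X^m,X^p]=f_{G_d}.\tag{2}$$

Under $Q$, draw $Y$ from the density $q=\tilde f_+/\int\tilde f_+$, using an independent uniform variable included in $U$. This population is driven by $c$. Since $\int\tilde f=1$, we have $\frac12\int|q-\tilde f|=\int\tilde f_-$. Equation (2) and Lemma 2 now give
$$\mathrm{TV}(P,Q)\le\mathbb E\int\tilde f_-\le\mathbb E\,\Psi(\lambda^{N^m+N^p}).$$

Because $\Delta\lambda^{k-1}\le1$, we have $\Psi(\lambda^n)=0$ for $n<k$ and $\Psi(\lambda^{k+j})\le\lambda^{j+1}$ for $j\ge0$. Therefore
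$$\mathbb E\,\Psi(\lambda^N)\le\sum_{j\ge0}\lambda^{j+1}e^{-2sx}\frac{(2sx)^{k+j}}{k!\,j!}=\varepsilon(x).\tag{3}$$
For $J$ independent trios, the total variation distance is at most $J\,\mathrm{TV}(P,Q)$. ∎

Since $P$ and $Q$ share their typed haplotypes, the bound holds even if $s$ and all marker haplotype frequencies are known. The next two observations show that it does not depend on the full generality of Definition 1.

**Fixed effects.** For an additive dichotomous trait, the second population can be taken inside the trait model of [1].

**Lemma 3.** *Under Assumptions 1–3, suppose that $Y\in\{0,1\}$ and $f_g(1)=\mu+b(g-1)$, with $0<b\le\mu\le1/2$. Then $\mathrm{TV}(P,Q)\le\varepsilon(x)$ holds for a population $Q$ with the same typed haplotypes in which $Y=G_c+\gamma$. Here $c$ is one additional, untyped, biallelic SNP, and $\gamma$ is a function of $U$.*

We prove Lemma 3 in Section A.3. There, a parent heterozygous at $d$ carries the new allele with probability $b\lambda^{N^w}$, unless $N^m+N^p\ge k$. Weighting a Poisson process of rate $s$ by $\lambda^{N^w}$ gives one of rate $s+2$. Apart from the truncation, carriers are simply parents with two more switch errors per Morgan between $c$ and $d$.

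**Typed causal variants.** Suppose each parent $w$ has a typed SNP $c^w\notin B$, within distance $x$ of $d$, at which only that parent is heterozygous. Condition on $Z$ and use $c^w$ in place of $c$ in the proof of Theorem 1. The error count is stochastically no larger, so (1) still holds. The trait under $Q$ is now a function of $U$ and the child's genotypes at $c^m$ and $c^p$. The lower bound therefore applies to the null hypothesis of the local digital twin test [4], even if every variant is typed.

### 2.4 Tests of location under arbitrary phasing errors

**Test statistics.** Take $d$ as a candidate chosen in advance, for instance by an independent association study. Fix $x>0$, $n\ge1$ and $g\in\{0,1\}$. Put
$$\ell=x/n,\qquad \rho=e^{-2\ell},\qquad t_i=d+i\ell.$$
The one-sided test uses typed SNPs at $t_{-n},\dots,t_0$. The regional test uses $t_{-n},\dots,t_n$.

Call a trio *informative*, and write $I=1$, if the mother is heterozygous and the father homozygous at each SNP used, with $Z^p_d=2g$. Otherwise $I=0$. Let $\omega>0$ be a lower bound for $P(I=1)$. In an informative trio we observe
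$$X_i=\hat H^m_{t_i}S^m_{t_i},\qquad o_i=X_{-i}X_{-i+1},\qquad o_i'=X_{i-1}X_i,\qquad W=\hat H^m_dX_{-n}.$$
The signs $o_i$ and $o'_i$ record apparent recombination to the left and right of $d$. Note that $S^m_d=W\prod_{i=1}^no_i$.

Choose a set $F$ of trait values for which
$$\kappa=\frac12\int_F(f_{g+1}+f_g)>0,\qquad \delta=\frac1{2\kappa}\int_F(f_{g+1}-f_g)\neq0.$$
Put $\tau=(-1)^{n+1}\operatorname{sign}\delta$, $\psi=\operatorname{sign}(f_{g+1}-f_g)$ and $D=\frac12\int|f_{g+1}-f_g|$.

**Definition 3** (Location statistics). *For each trio, define*
$$T=I\,\mathbf 1\{Y\in F,\ W=\tau\}\prod_{i=1}^n\frac{\rho-o_i}2,$$
$$T'=\frac I2\left[\prod_{i=1}^n\frac{\rho^2-o_io'_i}2-\rho^nW\psi(Y)\prod_{i=1}^n\frac{o_i-o'_i}2\right].$$

Both statistics lie in $[-1,1]$. The next lemma assumes nothing about the accuracy of $\hat H$.

**Lemma 4.** *Under Assumption 1, $\mathbb ET\ge0$ in every population of $\mathcal H((d-x,L])$, and $\mathbb ET'\ge0$ in every population of $\mathcal H((d-x,d+x))$.*

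**Lemma 5.** *Under Assumptions 1–3, write $\omega_P=P(I=1)$ and let $0<\eta\le1$.*

*(A) If $|\delta|\lambda^n\ge1+\eta$, then $\mathbb ET\le-m_1$ and $\mathbb ET^2\le m_2$, where*
$$m_1=\tfrac12\omega_P\kappa\eta(s\ell)^ne^{-(s+2)x},\qquad m_2=\omega_P\kappa\big((1+s)\ell\big)^n.$$

*(B) If $D(1+1/s)^n\ge1+\eta$, the same inequalities hold for $T'$, with*
$$m_1=\tfrac12\omega_P\eta(2s\ell)^ne^{-2(s+2)x},\qquad m_2=\omega_P\big(2(1+s)\ell\big)^n.$$

We prove these lemmas in Sections A.4 and A.5.

**Hypothesis tests.** We combine trios by the standard betting test for a bounded mean [12]. Put $\zeta=m_1/(4m_2)\le1/8$, and reject when
$$\prod_{j=1}^J(1-\zeta T_j)\ge1/\alpha.$$
The regional test uses $T'$ in place of $T$.

**Theorem 2.** *Under Assumption 1, the two tests have level $\alpha$ for $\mathcal H((d-x,L])$ and $\mathcal H((d-x,d+x))$, respectively. Under the conditions of Lemma 5(A), the one-sided test has power at least $1-\alpha$ when*
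$$J\ge\frac{64\log(1/\alpha)\,e^{2(s+2)x}}{\omega\kappa\eta^2}\left(\frac{(1+s)n}{s^2x}\right)^n.\tag{4}$$
*Under the conditions of Lemma 5(B), the same holds for the regional test, with $\kappa$ replaced by 1 and $x$ by $2x$ in (4).*

*Proof.* Under the null hypothesis the product is positive, and by Lemma 4 its mean is at most one. Markov's inequality gives the level.

Under $P$, the inequality $(1-z)^{-1}\le1+z+2z^2$ for $|z|\le1/2$ gives
$$\mathbb E(1-\zeta T)^{-1}\le1-\zeta m_1+2\zeta^2m_2=1-\frac{m_1^2}{8m_2}.$$
Apply Markov's inequality to the reciprocal of the product. The test fails to reject with probability at most $\alpha^{-1}\exp\{-Jm_1^2/(8m_2)\}$. This is at most $\alpha$ when $J\ge16\log(1/\alpha)\,m_2/m_1^2$, which follows from (4). The argument for $T'$ is identical. ∎

The benchmark is used only to tune these tests. An incorrect guess for $s$ or the $f_g$ can reduce their power but does not affect their level.

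### 2.5 Optimal resolution and sample size

**Theorem 3.** *Under Assumptions 1–3, fix $L$, $d$, $s$, the densities $f_g$, $\omega>0$ and $0<\alpha<1/4$. There are constants $C_1,C_2>0$ such that the following hold for all large $J$.*

*(A) Whichever SNPs are typed, every valid confidence set contains each given $c$ with $|c-d|\le C_1J^{-1/k}$ with $P$-probability at least $1-2\alpha$. Its expected length is at least $C_1J^{-1/k}$.*

*(B) Put $x=C_2J^{-1/k}$. Suppose the SNPs $d+ix/k$, $|i|\le k$, are typed, and that for each $g$ a trio is informative with probability at least $\omega$. Then some valid confidence set equals $(d-x,d+x)$ with $P$-probability at least $1-2\alpha$.*

*Proof.* For (A), choose $C_1$ with $\lambda e^{4L}(2sC_1)^k/k!\le\alpha$. Excluding $c$ from a valid confidence set is a level $\alpha$ test of "driven by $c$". By Theorem 1 its power is at most $2\alpha$. Integrating over $c$ gives the bound on length.

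For (B), choose $\Delta'$ with $\lambda^{-k}<\Delta'<\Delta$. For some $g$, one of the two sets
$$\{\pm(f_{g+1}-f_g)>\Delta'(f_{g+1}+f_g)\}$$
has positive measure. Take this set as $F$. Then $|\delta|\lambda^k>1$, so Lemma 5(A) applies with $n=k$ and a fixed $\eta>0$. Condition (4) holds when $C_2$ is large enough.

Start from $[0,L]$. Remove $[0,d-x]$ if the one-sided test rejects, and remove $[d+x,L]$ if its mirror image rejects. A population driven by $c\le d-x$ lies in $\mathcal H((d-x,L])$, and similarly on the right, so the resulting set is valid. Under $P$, both tests reject with probability at least $1-2\alpha$. ∎

**Affected-only sampling.** Theorem 3 also holds in the design of the TDT, provided all disease risks are at most $1/2$. For the lower bound, conditioning on $Y=1$ multiplies TV by at most $2/P(Y=1)$. For the upper bound, $\Delta$ is attained at $y=1$, so we may take $F=\{1\}$. Then $T$ vanishes for unaffected children, and conditioning only divides its first two moments by the prevalence.

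**Normal traits.** A Normal trait has $\Delta=1$ and $k=1$, because its likelihood ratio is unbounded. For weak effects, the large ratios lie far in the tails, and the cost of uncertain phase appears in the dependence on effect size.

**Theorem 4.** *Under Assumptions 1–3, let $f_g$ be the $\mathrm{Normal}(\beta g,1)$ density. Fix $s$, $\alpha$, $\epsilon>0$ and $0<x<\min(d,L-d)$. Let $\xi=\log(1/\beta)\to\infty$.*

*(A) If $\log J\le(1-\epsilon)\,\xi\log\xi/\log\lambda$, every level $\alpha$ test of "driven by $d-x$" has power at most $\alpha+o(1)$, whichever SNPs are typed.*

*(B) Suppose the SNPs of Section 2.4 are available for each $n$, with $\log(1/\omega)=O(n)$. If $\log J\ge(1+\epsilon)\,\xi\log\xi/\log\lambda$, the one-sided test has power at least $1-\alpha$ for all small $\beta$. The same holds for the regional test with $\lambda$ replaced by $1+1/s$.*

*Proof.* Let $Y'$ be an equal mixture of $\mathrm{Normal}(\beta/2,1)$ and $\mathrm{Normal}(-\beta/2,1)$. For large $\xi$, splitting at $|Y'|=\xi$ gives
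$$\Psi(t)=\mathbb E\big(t|\tanh(\beta Y'/2)|-1\big)_+\le(t\beta\xi/2-1)_++2te^{-(\xi-1)^2/2}.$$
Let $k_\beta$ be the critical number of Definition 2 with $\beta\xi/2$ in place of $\Delta$. Then $k_\beta\sim\xi/\log\lambda$. By (1), the calculation (3), and $\mathbb E\lambda^N=e^{4x}$,
$$\mathrm{TV}(P,Q)\le\lambda e^{4x}\frac{(2sx)^{k_\beta}}{k_\beta!}+2e^{4x-(\xi-1)^2/2}=\exp\left\{-(1+o(1))\frac{\xi\log\xi}{\log\lambda}\right\}.$$
This proves (A).

For (B), take $g=0$ and $F=(\beta/2,\infty)$. Then $\kappa=1/2$ and $\delta=D\sim\beta/\sqrt{2\pi}$. Choose $\eta=1$ and $n=\lceil\log(2/\delta)/\log\lambda\rceil$. The logarithm of the right side of (4) is $n\log n+O(n)\sim\xi\log\xi/\log\lambda$. The regional case is the same with $1+1/s$ in place of $\lambda$. ∎

For comparison, suppose that phase is known, and take $\hat H=H$ and $n=1$. The bounded statistic $IW\psi(Y)(o_1-\rho)$ has mean zero under $\mathcal H((d-x,L])$. Under the benchmark its mean is $P(I=1)D(1-\rho^2)$, which is of order $\beta$. Order $\beta^{-2}$ trios then suffice. Thus every positive rate of Poisson switch errors makes the required sample size superpolynomial in $1/\beta$.

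### 2.6 Populations in which location is not identified

The upper bounds rely on the light tail of the Poisson distribution and on having enough markers to count $k$ errors. Without one or the other, the construction can be exact.

**Theorem 5.** *Under Assumption 2, in each of the following cases there is a population driven by $c$ with the same law of typed parental haplotypes as $P$ and exactly the same law of $(Z,G,Y)$.*

*(A) (Variable phasing accuracy.) Assumption 1 holds. Assumption 3 is modified on a window of length $L_0$ containing $c$ and $d$, where parent $w$ has its own error rate $s^w$. The two rates are Gamma variables with shape $a\ge1$ and rate parameter $\theta$, independent of each other and of $Z$. The typed SNPs are arbitrary, and*
$$\Delta\le e^{-4(\theta+L_0)}.$$

*(B) (Fixed markers and general meiosis.) The set $\mathcal M$ of typed SNPs is fixed, and given $Z$ every value of the phase vector has positive probability. In Assumption 1, Haldane's model is replaced by any independent $R^m,R^p$ such that $-R^w$ has the law of $R^w$ and*
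$$\mathbb E\prod_{t\in A}R^w(t)\ne0\quad\text{for every }A\subset\mathcal M\cup\{c\}\text{ of even size}.$$
*Moreover $\Delta\le\Delta_0$, where $\Delta_0>0$ depends only on $c$, $d$, $\mathcal M$ and the laws of the haplotypes and meioses.*

We prove Theorem 5 in Section A.6. In either case, no test can exclude $c$ with power above its level, at any sample size.

## 3 Numerical Results

Table 1 evaluates Theorem 1 for a disease with all risks at most $1/2$. Each entry gives $k$ and a distance $x$, rounded down, for which $10^6\varepsilon(x)\le0.1$. With one million population-sampled trios, a level 0.05 test has power at most 0.15 to exclude any given position within this distance of the causal SNP.

**Table 1: Critical number $k$ and a distance left unresolved by $10^6$ trios**

| Relative risk | $s=1$ | $s=4$ | $s=20$ |
|---|---|---|---|
| 1.5 | $k=2$; 0.012 cM | $k=4$; 0.44 cM | $k=17$; 6.8 cM |
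| 1.2 | $k=3$; 0.29 cM | $k=6$; 2.3 cM | $k=26$; 13.8 cM |
| 1.1 | $k=3$; 0.29 cM | $k=8$; 5.7 cM | $k=32$; 18.8 cM |

For an example of Theorem 5(A), let the parents' error rates be exponentially distributed with mean 10 per Morgan on a 40 cM window. The condition becomes $\Delta\le e^{-2}$, which holds for relative risks up to 1.3. Every position in the window is then exactly compatible with the distribution of the data.

## 4 Discussion

Detecting causal linkage and locating its source draw on different parts of meiosis. Detection uses segregation, which unphased trios record. Localization uses crossovers, which trios record only in combination with switch errors. Under Haldane's model and Poisson errors, this changes the optimal resolution for a single locus to $J^{-1/k}$. It also answers the robustness question of [4] in this model: no procedure can retain the guarantee of the local digital twin test and still certify a fixed proper subregion, for weak Normal effects, with polynomially many trios.

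These results limit what can be certified. They do not imply that the peak of a TMT profile is usually misplaced. The lower bound requires that causal alleles or their effects may be associated with phasing errors, and that those errors cannot be predicted from the parents' genotypes. It does not cover fine-mapping that assumes all causal variants are typed and have constant additive effects. Nor does it cover designs that determine phase from additional relatives or by direct measurement.

Two questions remain. For the regional hypothesis, which allows causal variants on both sides of the region, we have shown that the resolution lies between orders $J^{-1/k}$ and $J^{-1/k'}$, where $k'=\min\{n:D(1+1/s)^n>1\}$. We have not determined its exact exponent. Our tests also assume Haldane's model with a known map, and the optimal rate under crossover interference is open.

# Appendices

## A Theory

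### A.1 Proof of Lemma 1

The sign changes of $X^w$ are the superposition of independent Poisson processes of rates $s$ and 1. Its initial sign is independent of both processes. Given $X^w$, each sign change is therefore independently a switch error with probability $s/(1+s)$, and a crossover otherwise.

Between $c$ and $d$, a switch error contributes a factor $\lambda$ to $\lambda^{N^w}R^w(c)R^w(d)$, and a crossover contributes a factor $-1$. Each factor has conditional mean $(s\lambda-1)/(1+s)=1$. ∎

### A.2 Proof of Lemma 2

The function $f(y;u,v)$ is affine in the pair $(u+v,uv)$. Since
$$(1+uv)^2-(u+v)^2=(u^2-1)(v^2-1)\ge0,$$
this pair lies on the segment joining $(1+uv,\,uv)$ and $(-1-uv,\,uv)$. Hence $f(\cdot\,;u,v)$ is a convex combination of
$$f(\cdot\,;uv,1)=\frac{f_1+f_2}2+\frac{uv}2(f_2-f_1),\qquad f(\cdot\,;-uv,-1)=\frac{f_0+f_1}2-\frac{uv}2(f_1-f_0),$$
with weights that do not depend on $y$. The negative part of each has integral at most $\Psi(|uv|)$. The lemma follows because the negative part is a convex function. ∎

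### A.3 Proof of Lemma 3

Here $\Delta=b/(2\mu-b)\ge b$ and $f(1;u,v)=\mu+b(u+v)/2$. Use $V^w$ from the proof of Theorem 1, and put $N=N^m+N^p$. Since $|V^w|\ge1$,
$$|V^m|+|V^p|\le1+|V^mV^p|\le1+\lambda^N.\tag{5}$$

Let $p^w=b\lambda^{N^w}\mathbf 1\{Z^w_d=1\}$ and $\mu_Z=\mu+\frac b2(Z^m_d+Z^p_d-2)$. When $N<k$, assign the family to one of the following types, independently of the meioses.

- For each $w$, with probability $p^w$, parent $w$ alone carries one copy of the new allele. It lies on haplotype $H^w_d$, and $\gamma=0$.
- With probability $\mu_Z-(p^m+p^p)/2$, neither parent carries it, and $\gamma=1$.
- With probability $1-\mu_Z-(p^m+p^p)/2$, neither parent carries it, and $\gamma=0$.

These probabilities sum to one. They are nonnegative, because (5) gives
$$|\mu_Z-\mu|+\frac{p^m+p^p}2\le\frac b2\big(|V^m|+|V^p|\big)\le\frac b2\Big(1+\frac1\Delta\Big)=\mu\le1-\mu.$$
The trait $Y=G_c+\gamma$ takes values in $\{0,1\}$. Given $(Z,E^m,E^p,R^m,R^p)$, it equals one with probability
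$$\mu_Z-\frac{p^m+p^p}2+\sum_{w:\,Z^w_d=1}p^w\,\frac{1+H^w_dR^w(c)}2=f(1;V^m,V^p).$$

When $N\ge k$, let neither parent carry the allele and let $\gamma\sim\mathrm{Bernoulli}(\mu)$. By (5), the risk $\mu$ differs from $f(1;V^m,V^p)$ by at most $b\lambda^N\le\Delta\lambda^N\le\lambda^{N-k+1}$. Equation (2) and the sum in (3) give $\mathrm{TV}(P,Q)\le\varepsilon(x)$. ∎

### A.4 Proof of Lemma 4

In any population, an informative trio has $o_i=e_ir_i$ and $o'_i=e'_ir'_i$. The signs $e_i,e'_i$ are functions of $U$ and record phasing errors. Each of $r_i,r'_i$ is the product of $R^m$ at the two ends of the corresponding interval. These are independent signs with mean $\rho$.

For $T$, condition on $U$, $R^p$ and the restriction of $R^m$ to $[0,d-x]$. Under the null hypothesis this fixes $I$, $Y$, $W$ and the $e_i$. It leaves the law of the $r_i$ unchanged. The product in $T$ has conditional mean $\prod_i\rho(1-e_i)/2\ge0$.

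For $T'$, condition also on $R^m(t)R^m(d+x)$ for $t\ge d+x$. The law of the $r_i,r'_i$ is again unchanged. Under the null hypothesis, $W\psi(Y)$ now depends only on
$$\chi=R^m(d-x)R^m(d+x)=\prod_ir_ir'_i.$$
Write $W\psi(Y)=u+v\chi$, where $|u+v|\le1$. Conditionally,
$$\mathbb E(o_i-o'_i)=\mathbb E\big[r_ir'_i(o_i-o'_i)\big]=\rho(e_i-e'_i),\qquad \mathbb E(\rho^2-o_io'_i)=\rho^2|e_i-e'_i|.$$
By independence across $i$, the conditional mean of $T'$ is
$$\frac{I\rho^{2n}}2\left[\prod_i\frac{|e_i-e'_i|}2-(u+v)\prod_i\frac{e_i-e'_i}2\right]\ge0.\qquad∎$$

### A.5 Proof of Lemma 5

Put $\sigma=e^{-2s\ell}$. Under $P$, the process $X^m$ is a sign process of rate $1+s$ independent of $Z$. Given $I=1$, the signs $W,o_i,o'_i$ are therefore independent. The sign $W$ is uniform, and the others have mean $\rho\sigma$. We use the inequalities $\sinh z\ge z$ and $\sinh(rz)\ge r\sinh z$, valid for $z\ge0$ and $r\ge1$.

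**Part (A).** Given these signs, $Y\in F$ with probability $\kappa(1+\delta W\prod_io_i)$. Also,
$$\mathbb E\frac{\rho-o_i}2=e^{-(s+2)\ell}\sinh(s\ell),\qquad \mathbb E\frac{o_i(\rho-o_i)}2=-e^{-(s+2)\ell}\sinh((s+2)\ell).$$
By the choice of $\tau$,
$$\mathbb ET=\frac{\omega_P\kappa}2e^{-(s+2)x}\Big[\sinh^n(s\ell)-|\delta|\sinh^n((s+2)\ell)\Big].$$
The bracket is at most $(1-|\delta|\lambda^n)\sinh^n(s\ell)\le-\eta(s\ell)^n$, so $\mathbb ET\le-m_1$.

The conditional probability of $Y\in F$ is at most $2\kappa$, and $W=\tau$ has probability $1/2$. Moreover,
$$\mathbb E(\rho-o_i)^2=(1-\rho^2)+2\rho^2(1-\sigma)\le4(1+s)\ell.$$
Hence $\mathbb ET^2\le m_2$.

**Part (B).** Given the signs, the mean of $\psi(Y)$ is a constant plus $DW\prod_io_i$. The constant contributes nothing to $\mathbb ET'$, because $W$ is uniform. We have
$$\mathbb E\frac{\rho^2-o_io'_i}2=e^{-2(s+2)\ell}\sinh(2s\ell),\qquad \rho\,\mathbb E\frac{o_i(o_i-o'_i)}2=e^{-2(s+2)\ell}\sinh(2(s+1)\ell).$$
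Consequently,
$$\mathbb ET'=\frac{\omega_P}2e^{-2(s+2)x}\Big[\sinh^n(2s\ell)-D\sinh^n(2(s+1)\ell)\Big]\le-m_1.$$

Both $\mathbb E(\rho^2-o_io'_i)^2=(1-\rho^4)+2\rho^4(1-\sigma^2)$ and $\mathbb E(o_i-o'_i)^2=2(1-\rho^2\sigma^2)$ are at most $8(1+s)\ell$. The inequality $(u-v)^2\le2u^2+2v^2$ then gives $\mathbb E(T')^2\le m_2$. ∎

### A.6 Proof of Theorem 5

**Part (A).** In the definition of $V^w$, replace $\lambda^{N^w}$ by
$$\Lambda^w=\mathbb E\big[(1+2/s^w)^{N^w}\,\big|\,E^w\big]\ge1.$$
Suppose $E^w$ has $n\ge N^w$ sign changes in the window. The posterior law of $s^w$ is Gamma with shape $a+n$ and rate $\theta+L_0$. Since $a\ge1$,
$$\Lambda^w=\sum_{j=0}^{N^w}\binom{N^w}{j}\frac{\big(2(\theta+L_0)\big)^j}{(a+n-1)\cdots(a+n-j)}\le\sum_{j\ge0}\frac{\big(2(\theta+L_0)\big)^j}{j!}=e^{2(\theta+L_0)}.$$

Because $R^w$ is independent of $(s^w,E^w)$,
$$\mathbb E\big[\Lambda^wR^w(c)R^w(d)\mid X^w\big]=\mathbb E\big[(1+2/s^w)^{N^w}R^w(c)R^w(d)\mid X^w\big]=1.$$
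The last equality follows from the proof of Lemma 1, applied conditionally on $s^w$. Thus (2) holds. Finally, $\Delta|V^mV^p|\le\Delta e^{4(\theta+L_0)}\le1$, so Lemma 2 shows that $\tilde f$ is a density. Drawing $Y$ from it gives the required population.

**Part (B).** Condition on a value of $Z$. Let $\Gamma$ be the group of sign vectors indexed by the pairs $(w,t)$ with $t\in\mathcal M$ and $Z^w_t=1$. Regard $H$, $R$ and $S=HR$ as elements of $\Gamma$. Expand
$$f_{G_d}=\sum_K\phi_K\prod_{w\in K}S^w_d,$$
where $K$ ranges over subsets of the parents heterozygous at $d$. The function $\phi_\emptyset$ is a density. For $K\ne\emptyset$, pairing genotypes that differ in the allele from one parent in $K$ gives $\int\phi_K=0$ and $|\phi_K|\le\Delta\phi_\emptyset$.

For $K\ne\emptyset$, put $j_K(r)=\mathbb E\big[\mathbf 1\{R=r\}\prod_{w\in K}R^w(c)\big]$. We seek $v_K:\Gamma\to\mathbb R$ such that
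$$\sum_{h\in\Gamma}P(H=h)\,v_K(h)\,j_K(hz)=P(S=z)\prod_{w\in K}z^w_d\qquad\text{for all }z\in\Gamma.\tag{6}$$
This is a convolution equation. The characters of $\Gamma$ are indexed by pairs of sets $(A^m,A^p)$ of heterozygous SNPs.

Reversing all signs of parent $w$ negates the right side of (6) if $w\in K$, and preserves it otherwise. Its Fourier transform is therefore supported on pairs for which $|A^w|$ is odd exactly when $w\in K$. At such a pair, the Fourier transform of $j_K$ is a product of two moments of the form assumed to be nonzero. Dividing Fourier transforms, and then dividing by $P(H=h)>0$, solves (6).

Now define
$$q=\phi_\emptyset+\sum_{K\ne\emptyset}\phi_K\,v_K(H)\prod_{w\in K}R^w(c).$$
This is a density whenever $\Delta\sum_{K\ne\emptyset}\max_h|v_K(h)|\le1$. The functions $v_K$ do not depend on the trait, and $Z$ takes finitely many values, so one $\Delta_0>0$ serves for all of them. Drawing $Y$ from $q$ gives a population driven by $c$. By (6), $\mathbb E[q\mid Z,S]=f_{G_d}$, so its trio data have the same law as under $P$. ∎
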